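\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Fluctuations of the Optimal Cost in the Random Quadratic Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Facility layout, graph partitioning and the traveling salesman problem are all quadratic assignment problems (QAP). Paul, Shao and Stanley studied the typical optimal cost when the flow matrix $A$ is random and the distance matrix $B$ is arbitrary. We ask how the optimal cost, measured from the average over all assignments, varies between samples of $A$. Both matrices are symmetric with zero diagonal. For i.i.d.\ Gaussian flows the answer is governed by one number $\theta$, the mean absolute deviation of the row means of $B$ in units of the standard deviation of its entries. If $\theta$ stays away from zero as the size $N$ grows, the optimum has variance of the same order as a fixed assignment and obeys a central limit theorem. If $\theta\to0$, the optimal layout is chaotic and the variance is smaller by a factor of order at least $\log\min(N,1/\theta)$, which is best possible. Nothing is assumed about the rank, signature or structure of $B$. When the standardized entries of $B$ are bounded, the fluctuations on the scale of a fixed assignment are asymptotically the same for every fixed sub-Gaussian flow distribution.
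\end{abstract}

\maketitle

In the quadratic assignment problem (QAP) of Koopmans and Beckmann \cite{KB}, a permutation $p$ sends each of $N$ facilities to one of $N$ sites. Given flows $A_{ij}$ and distances $B_{ij}$, one seeks the extreme values $C_{\min}$ and $C_{\max}$ of
\begin{equation}
C(p)=\sum_{i,j}A_{ij}B_{p(i)p(j)} .
\end{equation}

Work on random instances has concentrated on the typical size of the optimum. Laws of large numbers for two random matrices go back to \cite{BF,Frenk}. Paul, Shao and Stanley \cite{PSS} let only $A$ be random. They argued by the replica method that the extreme costs lie at $\pm\sigma_Af(B)N^{3/2}$ from the cost of a random assignment, where $\sigma_A$ is the standard deviation of the flows. They did not consider how single instances scatter about this value.

Fluctuations have been studied in related models. Mordant proved a central limit theorem for the random linear assignment problem \cite{Mordant}. Chatterjee showed that the free energy of the Sherrington--Kirkpatrick model in zero field is \emph{superconcentrated}, meaning that its variance is of smaller order than that of a single configuration, and related this to chaos \cite{Chatterjee}; see also \cite{ChenLam,AL}. The closest results to ours are those of Chen, Dey and Panchenko \cite{CDP} and Chen, Handschy and Lerman \cite{CHL}. They prove central limit theorems for the free energy and the ground state of mixed $p$-spin models in a field, and the latter paper also proves superconcentration of the ground state in zero field. Both rest on the Parisi formula. A general QAP is a non-convex vector spin glass whose spin dimension grows with $N$. Even in fixed dimension the limiting free energy of non-convex models was treated only recently \cite{CHI}, and we know of no general fluctuation theorem for their ground states.

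Here we determine which matrices $B$ give a superconcentrated optimum, and we prove a central limit theorem in the opposite regime. Let $N\ge4$ and let both matrices be symmetric with zero diagonal. The $A_{ij}$, $i<j$, are independent with law $P$ and standard deviation $\sigma_A>0$. The off-diagonal entries of the deterministic matrix $B$ have mean $\mu_B$ and standard deviation $\sigma_B>0$. Set
\begin{equation}
b_{ij}=\frac{B_{ij}-\mu_B}{\sigma_B}\ \ (i\ne j),\qquad
\delta_i=\frac1{N-1}\sum_{j\ne i}b_{ij},\qquad
\theta=\frac1N\sum_i|\delta_i| ,
\end{equation}
and $b_{ii}=0$. Then $\sum_i\delta_i=0$, $\sum_i\delta_i^2\le N$ and $0\le\theta\le1$. We write $M=\binom N2$ and regard $b^p=(b_{p(i)p(j)})_{i<j}$ as a vector of squared length $M$.

Let $C_{\rm rand}$ be the average of $C(p)$ over all permutations, for the given $A$. For a fixed $p$, the difference $C(p)-C_{\rm rand}$ has standard deviation $2\sigma_A\sigma_B\sqrt M$. We measure $\Delta C=C_{\max}-C_{\rm rand}$ in this unit:
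\begin{equation}
X=\frac{\Delta C-\E\Delta C}{2\sigma_A\sigma_B\sqrt M}.
\end{equation}
Let $v(B)$ be the variance of $X$ when $P$ is Gaussian. To measure the stability of the optimal layout, take two Gaussian flow matrices whose corresponding entries have correlation $t\in[0,1]$. Let $p$ and $p'$ be their maximizers, and put $q(t)=\E\la b^p,b^{p'}\ra/M$. The layout is \emph{chaotic} if $q(t)\to0$ for every fixed $t<1$. We write $W_1$ for the Wasserstein distance.

\medskip\noindent{\bf Theorem 1.} {\it There are absolute constants $c,K>0$ such that, for Gaussian $P$, every $N\ge4$ and every $B$ as above,
\begin{gather}
c\,\theta^6\le v(B)\le K/\Lambda,\label{var}\\
c\,\theta^6\,t\le q(t)\le Ke^{-c(1-t)\Lambda},\label{chaos}\\
W_1\big(X,\mathcal N(0,v(B))\big)\le K/\sqrt{\log N},\label{clt}
\end{gather}
where $\Lambda=\log\big(2+\min(N,1/\theta)\big)$.}
\medskip

Thus, for Gaussian flows and any sequence of matrices $B$ with $N\to\infty$, superconcentration and chaos are each equivalent to $\theta\to0$. If $\theta$ stays away from zero, or merely $\theta^6\log N\to\infty$, then $X/\sqrt{v(B)}$ is asymptotically standard normal. The upper bounds in (\ref{var}) and (\ref{clt}) have the best possible order (Appendix~\ref{sharp}).

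\medskip\noindent{\bf Theorem 2.} {\it Let $P$ be a fixed sub-Gaussian law, and suppose that $\max_{ij}|b_{ij}|\le L$ with $L$ fixed. Then, as $N\to\infty$,
\begin{equation}
\Var X-v(B)\to0,\qquad W_1\big(X,\mathcal N(0,v(B))\big)\to0 .
\end{equation}}

For such $B$ the independence from the details of $P$, proposed in \cite{PSS} for the typical cost, therefore extends to the fluctuations. Both theorems also hold for $C_{\min}$, since replacing $B$ by $-B$ changes neither $\theta$ nor $v(B)$. We do not compute $v(B)$, and we do not identify the limit law in the superconcentrated case in general.

We begin with a consequence of symmetry. Let $\cE$ be the set of edges of the complete graph on $N$ vertices, and let $G$ be a standard Gaussian vector in $\mathbb R^\cE$. Euclidean norms are written $|\cdot|$, operator norms $\|\cdot\|$ and $L^r$ norms $\|\cdot\|_r$. Constants may change from line to line. Put
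\begin{equation}
F(x)=\max_p\la x,b^p\ra,\qquad g(x)=\nabla F(x).
\end{equation}
Then $X=(F-\E F)/\sqrt M$, with $F$ evaluated at the standardized flows, and for almost every $x$ the gradient $g(x)$ is the optimal $b^p$. We call an object \emph{invariant} if relabeling the vertices leaves it unchanged.

The identity is optimal on the convex cone $\Omega=\{x:\la x,b\ra=F(x)\}$, and the relabeled copies of $\Omega$ tile $\mathbb R^\cE$. Let $\Psi(x,b^p)$ be invariant under simultaneous relabeling of its arguments. Then $\Psi(G,g(G))$ has the law of $\Psi(G,b)$ conditioned on $G\in\Omega$. A standard Gaussian vector conditioned on a convex set satisfies the Poincar\'e inequality with constant one \cite{BL}. Hence, for $\Psi$ locally Lipschitz in $x$,
\begin{equation}
\Var\Psi(G,g(G))\le\E\big|(\nabla_x\Psi)(G,g(G))\big|^2 .\label{cell}
\end{equation}
The jumps of the optimizer do not appear on the right. This inequality takes the place of the Parisi formula. Our use of transitivity was prompted by the concavity results for transitive systems in \cite{CHI}, and relabeling the optimum to be the identity is also a step in \cite{Mordant}.

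We now expand $F$ in Hermite polynomials. For a kernel $a$ on $\cE^k$ let
\[
J_k(a)=\frac1{\sqrt{k!}}\sum_{e_1,\dots,e_k}a(e_1,\dots,e_k):\!G_{e_1}\cdots G_{e_k}\!:\,,
\]
where the colons denote the Wick product. Then $F(G)=\E F+\sum_{k\ge1}J_k(f_k)$ with symmetric invariant kernels $f_k$. With $w_k=k|f_k|^2/M$ we have
\begin{equation}
\sum_kw_k=\frac{\E|g|^2}M=1,\qquad q(t)=\sum_kw_kt^{k-1},\qquad v(B)=\int_0^1q(t)\,dt .\label{spec}
\end{equation}
In particular $|f_k|\le N$.

A tuple of edges forms a multigraph, in which we count a repeated edge as a cycle of length two. Split $f_k=f_k^{\rm cyc}+f_k^{\rm dis}+f_k^{\rm tree}$ according to whether this multigraph has a cycle, is a disconnected forest, or is a tree. Appendices \ref{kernels}--\ref{lower} establish the following.
\begin{itemize}
\item Convexity of $F$ suppresses cycles, and inequality (\ref{cell}) suppresses disconnected forests:
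\begin{equation}
|f_k^{\rm cyc}|^2\le K^kN^{5/3},\qquad |f_k^{\rm dis}|^2\le K^kN^{3/2}.\label{small}
\end{equation}
\item Trees are controlled by the row means of $B$:
\begin{equation}
|f_k^{\rm tree}|^2\le K^kN^2(\theta+1/N).\label{tree}
\end{equation}
\item Polynomials made of trees have small Hessians. If $a$ is symmetric, invariant and supported on trees, then
\begin{equation}
\big(\E\|\nabla^2J_k(a)\|^4\big)^{1/4}\le K^kN^{-1/4}|a| .\label{hess}
\end{equation}
\item Unequal row means always produce fluctuations:
\begin{equation}
|f_2|^2\ge c\,\theta^6N^2 .\label{low}
\end{equation}
\end{itemize}
Expansions in graph counts are due to Janson \cite{Janson}, and treating low and high degrees separately is the spectral method of \cite{Chatterjee}. Trees are known to dominate for iterative algorithms \cite{BLM,JP}. Equation (\ref{small}) says that they also dominate for the exact optimum.

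These estimates give Theorem 1 as follows. By (\ref{small}) and (\ref{tree}), $w_k\le K^ke^{-\Lambda/3}$. Split the series for $q$ at $\ell=\lfloor c\Lambda\rfloor$, with $c$ small. This gives
\[
q(t)\le Ke^{-\Lambda/6}+t^\ell\le Ke^{-c(1-t)\Lambda}.
\]
Also $q(t)\ge w_2t$, so (\ref{low}) completes (\ref{chaos}). Integration over $t$ yields (\ref{var}).

For (\ref{clt}), take $\ell=\lfloor c\log N\rfloor$ and $T=\sum_{k\le\ell}J_k(f_k^{\rm tree})$. By (\ref{spec}) and (\ref{small}),
\begin{equation}
\|F-\E F-T\|_2^2\le K^\ell N^{5/3}+\frac M{\ell+1}\le\frac{KN^2}{\log N}.\label{approx}
\end{equation}
Let $\sigma^2=\Var T$. The second-order Poincar\'e inequality \cite{NPR} states that
\[
W_1\big(T,\mathcal N(0,\sigma^2)\big)\le K\sigma^{-1}\big(\E\|\nabla^2T\|^4\big)^{1/4}\big(\E|\nabla T|^4\big)^{1/4}.
\]
By (\ref{hess}) and hypercontractivity the right side is at most $K^\ell N^{7/4}/\sigma$. The left side is also at most $2\sigma$, so it is at most $K^\ell N^{7/8}\le N^{9/10}$ when $c$ is small. Finally, (\ref{approx}) bounds the cost of replacing $T$ by $F-\E F$ and $\sigma^2$ by $\Var F$. This proves (\ref{clt}). Theorem 2 is proved in Appendix~\ref{general}.

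The matrix types used in \cite{PSS} fall on both sides of the dichotomy.
\begin{itemize}
\item \emph{Grid.} For Euclidean distances on a square grid, central sites have smaller row means than corner sites and $\theta$ has a positive limit. The fluctuations are Gaussian and of full size. With periodic boundary conditions $\theta=0$, and the optimum is superconcentrated.
\item \emph{Graph partitioning.} For parts of sizes $rN$ and $(1-r)N$ with $0<r<1$ fixed, $\theta\to|1-2r|\sqrt{\mu/(1-\mu)}$, where $\mu=2r(1-r)$. Bisection is superconcentrated, and every other ratio gives a central limit theorem.
\item \emph{Two random matrices.} If $B$ has i.i.d.\ entries with a fixed law of finite variance, then $\theta$ is of order $N^{-1/2}$ in probability. Hence $v(B)\le K/\log N$ with probability tending to one.
\end{itemize}
The first two families satisfy the hypothesis of Theorem 2, so these conclusions cover random graphs with fixed edge probability. When $\theta$ stays away from zero, the standard deviation of $\Delta C$ as a function of that probability traces an ellipse, as the mean does in \cite{PSS}. Theorem 1 also covers sparse $B$. For instance, the optimal traveling salesman tour with standard Gaussian weights has variance $O(N/\log N)$. The role of $\theta$ parallels the picture proposed for diluted spin glasses, in which local inhomogeneity produces Gaussian fluctuations \cite{PR}.

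To summarize, for Gaussian flows the row means of $B$ decide whether the optimal cost has full-size Gaussian fluctuations or is superconcentrated with a chaotic optimizer. When the standardized entries of $B$ are bounded, the same alternative for the cost holds for every fixed sub-Gaussian law.

\appendix

\section{Invariant Kernels}\label{kernels}

We use standard facts from \cite{NP}. First, $\|J_k(a)\|_2\le|a|$, with equality for symmetric $a$. Second, for symmetric $a,a'$ of orders $r,s$,
\begin{equation}
\partial_eJ_r(a)=\sqrt r\,J_{r-1}(a(e,\cdot)),\qquad
J_r(a)J_s(a')=\sum_{j=0}^{\min(r,s)}\alpha_jJ_{r+s-2j}(a\otimes_ja').\label{prod}
\end{equation}
Here $\otimes_j$ contracts $j$ arguments and $\alpha_j^2=\binom rj\binom sj\binom{r+s-2j}{r-j}$, so $1\le\alpha_j\le2^{r+s}$. The next two lemmas are elementary relatives of the vertex separator bounds for graph matrices \cite{AMP}. In both, $\kappa\in\{1,2\}$.

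\medskip\noindent{\bf Lemma 1.} {\it Split the arguments of an invariant kernel $a$ of order $k$ into two groups, and view it as a matrix $a(\be,\be')$. If it vanishes unless $\be$ and $\be'$ share at least $\kappa$ vertices, then $\|a\|\le K^kN^{-\kappa/2}|a|$.}

\medskip\noindent{\it Proof.} For a set $W$ of $\kappa$ vertices, let a subscript $W$ denote restriction to rows or columns whose vertex set contains $W$. For unit vectors $u,u'$,
\[
|\la u,au'\ra|\le\sum_W|a_W|\,|u_W|\,|u'_W| .
\]
A tuple contains at most $n=\binom{2k}\kappa$ sets $W$. So $\sum_W|u_W|^2\le n$, and likewise for $u'$. By invariance $|a_W|$ does not depend on $W$, so $|a_W|^2\le n|a|^2/\binom N\kappa$. The Cauchy--Schwarz inequality finishes the proof. \hfill$\square$

\medskip\noindent{\bf Lemma 2.} {\it Let $a$ be an invariant kernel of order $k\ge2$, symmetric in its first two arguments and in its last $k-2$. Suppose that, on its support, every division of the arguments into two groups separating $e_1$ from $e_2$ leaves at least $\kappa$ shared vertices. Then the matrix $Q_{ee'}=J_{k-2}(a(e,e',\cdot))$ satisfies $(\E\,\tr Q^4)^{1/4}\le K^kN^{-\kappa/4}|a|$.}

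\medskip\noindent{\it Proof.} Let $a_j$ be $a$ viewed as a matrix whose columns are indexed by $e_2$ and $j$ of the last arguments. Expand the entries of $Q^2$ by (\ref{prod}). The kernels of the $j$th terms together form the array $a_ja_j^{\mathsf T}$. Hence
\[
(\E\,\tr Q^4)^{1/2}\le\sum_j\alpha_j|a_ja_j^{\mathsf T}|\le\sum_j\alpha_j\|a_j\|\,|a|,
\]
and Lemma 1 applies. \hfill$\square$
\medskip

Two nonempty groups that partition the edges of a tree share a vertex. Since $\nabla^2J_k(a)=\sqrt{k(k-1)}\,Q$, the case $\kappa=1$ gives (\ref{hess}).

\section{Cycles, Forests and Trees}\label{graphs}

\emph{Cycles.} Let $a$ be the restriction of $f_k$ to tuples in which $e_1$ and $e_2$ lie on a common cycle. Then $|f_k^{\rm cyc}|\le k|a|$. Two nonempty groups that partition a cycle share at least two vertices, so Lemma 2 applies to $a$ with $\kappa=2$.

Let $\tilde G$ be an independent copy of $G$. The function $U(x)=\E F(x/2+\sqrt3\,\tilde G/2)$ is smooth and convex, and its kernels are $2^{-k}f_k$. Its Hessian $H=\nabla^2U(G)$ is positive semidefinite. Gaussian integration by parts and the homogeneity of $F$ give
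\[
\E\,\tr H=\tfrac14\E\la G,g\ra=\tfrac14\E F\le\tfrac14\sqrt{2M\log N!}\le N^{3/2}\sqrt{\log N}.
\]
Moreover $\E\,\tr H^2=\sum_k4^{-k}k(k-1)|f_k|^2\le N^2$. Two applications of H\"older's inequality now give
\begin{align*}
2^{-k}\sqrt{k(k-1)}\,|a|^2=\E\,\tr(HQ)&\le(\E\,\tr H^{4/3})^{3/4}(\E\,\tr Q^4)^{1/4}\\
&\le(\E\,\tr H)^{1/2}(\E\,\tr H^2)^{1/4}K^kN^{-1/2}|a| .
\end{align*}
Thus $|a|^2\le K^kN^{3/2}\sqrt{\log N}$, which implies the first bound in (\ref{small}).

\emph{Disconnected forests.} We may assume $N\ge2k^2$, since otherwise $|f_k|\le N$ suffices. Fix a forest $\Gamma$ made of a tree with $r\ge1$ edges and a disjoint forest with $s=k-r\ge1$ edges. Let $a$ and $a'$ be the indicators, normalized to length one, of the tuples that list copies of these two parts. Put $T=J_r(a)$ and $R=J_s(a')$.

Apply (\ref{cell}) to $\Psi(x,b^p)=\la b^p,\nabla T(x)\ra$. By (\ref{hess}),
\[
\Var\la g,\nabla T\ra\le M\,\E\|\nabla^2T\|^2\le K^kN^{3/2}.
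\]
Since $\E R=0$ and $\|R\|_2=1$, we get $|\E R\la g,\nabla T\ra|\le K^kN^{3/4}$. On the other hand, integration by parts and (\ref{prod}) give
\[
\E R\la g,\nabla T\ra=\E F\big(rTR-\la\nabla T,\nabla R\ra\big)=\sum_j(r-j)\,\alpha_j\la f_{k-2j},a\otimes_ja'\ra .
\]
A term with $j=r$ vanishes. For $0<j<r$ we have $k-2j\ge1$, and Lemma 1 gives $|a\otimes_ja'|\le K^kN^{-1/2}$. Therefore $|\la f_k,a\otimes a'\ra|\le K^kN^{3/4}$.

Let $d$ be the restriction of $a\otimes a'$ to vertex-disjoint pairs. Independent uniform copies of the two parts meet with probability at most $4rs/N\le k^2/N$, so $|a\otimes a'-d|^2\le k^2/N$. Hence $|\la f_k,d\ra|\le K^kN^{3/4}$ and $|d|^2\ge1/2$. The kernel $f_k$ is constant on the tuples that list $\Gamma$. The kernel $d$ is constant on a fraction at least $2^{-k}$ of these tuples and vanishes elsewhere. So the restriction of $f_k$ to $\Gamma$ has norm at most $K^kN^{3/4}$. There are at most $K^k$ unlabeled forests with $k$ edges and no isolated vertices, and the second bound in (\ref{small}) follows.

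\emph{Trees.} We may assume $N\ge4k$. The vector $g(G)$ is uniform on the orbit of $b$. Its first row mean $h=(N-1)^{-1}\sum_lg_{1l}$ therefore has $\|h\|_1=\theta$ and $\|h\|_2\le1$. By hypercontractivity and H\"older's inequality, the Hermite kernel of $h$ of order $k-1$ satisfies
\[
|h_{k-1}|^2\le3^{k-1}\|h\|_{4/3}^2\le3^{k-1}\theta .
\]
For $\be\in\cE^{k-1}$ we have $\sqrt k\sum_lf_k(\{1,l\},\be)=(N-1)h_{k-1}(\be)$. Call $l\neq1$ \emph{new} if it is not a vertex of $\be$. At least $N/2$ values of $l$ are new, and by invariance they contribute equally to this sum. At most $2k$ values are not new. Hence
\[
\sum_{l\ \rm new}f_k(\{1,l\},\be)^2\le4Nh_{k-1}(\be)^2+\frac{8k}N\sum_lf_k(\{1,l\},\be)^2 .
\]
Sum over $\be$, over the $N$ choices of a vertex in place of $1$, and over the $k$ positions of the distinguished edge. Every tree has a leaf and is therefore counted. We obtain $|f_k^{\rm tree}|^2\le4kN^23^{k-1}\theta+16k^2|f_k|^2/N$, which gives (\ref{tree}).

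\section{Lower Bound on the Variance}\label{lower}

Assume $\theta>0$. Let $y_l=(G_{1l}-G_{2l})/\sqrt2$ for $l\ge3$, and let $Z=\sum_ly_l/\sqrt{N-2}$. Condition on the component of $G$ orthogonal to the $y_l$. The transposition of vertices $1$ and $2$ fixes this component and sends $y$ to $-y$. So $F$ is an even convex function of $y$. Let $m$ be its conditional mean. The Poincar\'e inequality gives
\[
\E(F-m)^2\le\tfrac12\sum_{l\ge3}\E(g_{1l}-g_{2l})^2\le2N .
\]
The derivative of $F$ in the direction of $Z$ is $\partial F=(N-1)\xi/\sqrt{2(N-2)}$, where $\xi$ is the difference of the first two row means of $g$. The variable $\xi$ has the law of $\delta_i-\delta_j$ for a uniform pair $i\ne j$. Thus $\E\xi^2\le4$, and averaging over $j$ first shows that $\E|\xi|\ge\theta$.

Put $R=8\sqrt N/\theta$. The event $\mathcal G=\{|F-m|\le R\}$ fails with probability at most $\theta^2/32$. So $\E|\xi|1_{\mathcal G}\ge\theta/2$, and hence $\E\xi^21_{\mathcal G}\ge\theta^2/4$.

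Let $\varphi$ be a convex function whose derivative rises linearly from $0$ to $1$ on $[m-R,m+R]$ and is constant on either side. Since $F$ is convex and $\varphi'\ge0$, two integrations by parts give
\[
\E(Z^2-1)\varphi(F)\ge\E\varphi''(F)(\partial F)^2\ge\frac1{2R}\cdot\frac N2\cdot\frac{\theta^2}4=\frac{\theta^3\sqrt N}{128}.
\]
Each sublevel set $\{y:F\le s\}$ is symmetric and convex. Conditioned on it, $Z$ has mean zero and variance at most one \cite{BL}. Therefore the conditional expectation of $(Z^2-1)1_{F>s}$ is nonnegative for all $s$. As $s-\varphi(s)$ is nondecreasing, $\E(Z^2-1)(F-\varphi(F))\ge0$. Adding the two inequalities, we find $\E(Z^2-1)F\ge\theta^3\sqrt N/128$.

The variables $Z$ built from the pairs $(1,2),(3,4),\dots$ are uncorrelated, hence independent. Bessel's inequality gives $|f_2|^2\ge\frac12\lfloor N/2\rfloor\,\theta^6N/128^2$, which is (\ref{low}).

\section{Other Flow Distributions}\label{general}

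We prove Theorem 2. Let $A$ now denote the standardized flows, and let $g(A)$ be the average of $b^p$ over the optimal $p$. Constants may depend on $P$, $L$ and the fixed graphs under discussion. Everything said about $A$ applies to $G$ as well. We write $A^S=\prod_{e\in S}A_e$ and $\delta^p=(\delta_{p(i)})_i$. Vectors in $\mathbb R^\cE$ are also viewed as symmetric matrices with zero diagonal.

\emph{1. Reduction to graph coefficients.} Let $A'$ be $A$ with the entry $e$ resampled. By convexity,
\[
0\le F(A')-F(A)-g_e(A)(A'_e-A_e)\le\big(g_e(A')-g_e(A)\big)(A'_e-A_e).
\]
The right side has mean $2\E A_eg_e=2\E F/M=O(\sqrt{\log N/N})$, because $P$ is sub-Gaussian. It is at most $2L|A'_e-A_e|$, so it also tends to zero in $L^2$. Average the middle expression over $A'_e$, once with the weight $A'_e$ and once without. With $\E_e$ denoting the average over $A_e$ and $D_eF=\E_e[A_eF]$, we get in $L^2$
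\[
D_eF=g_e+o(1),\qquad F-\E_eF-A_eD_eF=o(1).
\]
Sum the squared norms over $e$. The second relation shows that the part of $F$ orthogonal to all multilinear polynomials has norm $o(N)$. The first shows that the coefficients $\hat F(S)=\E FA^S$ satisfy $\sum_S|S|\hat F(S)^2=O(N^2)$. So $F-\E F$ is within $O(N/\sqrt\ell)+o(N)$ in $L^2$ of its multilinear part of degrees $1$ to $\ell$.

Fix a simple graph $\Gamma$ with $n$ vertices, none isolated, and mark an oriented edge $e_0$. Let
\[
Z_{ij}=N^{-(n-2)/2}\sum_\phi A^{\phi(\Gamma-e_0)},\qquad\rho_\Gamma=\E g_{12}Z_{12},
\]
where $\phi$ runs over injective labelings that send $e_0$ to $(i,j)$. Then $\|Z_{ij}\|_2=O(1)$ and $N^{(n-2)/2}\hat F(\Gamma)=\rho_\Gamma+o(1)$. We will show, for a suitable $e_0$, that
\begin{equation}
\rho_\Gamma\text{ for }A\text{ and }\rho_\Gamma\text{ for }G\text{ differ by }o(1).\label{goal}
\end{equation}

This suffices. Since $\Gamma$ has $O(N^n)$ copies, one invariant multilinear polynomial of degree at most $\ell$ then approximates $X$ for both laws, up to $O(\ell^{-1/2})+o(1)$ in $L^2$. Its variance is the same for both laws, and its influences are $O(N^{-2})$. By the invariance principle \cite{MOO}, a multilinear polynomial of bounded degree and variance with vanishing influences has asymptotically the same distribution under $A$ and $G$. Bounded second moments turn this into closeness in $W_1$. Letting $\ell\to\infty$ and using (\ref{clt}) gives Theorem 2.

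\emph{2. Graphs with a cycle.} Choose $e_0$ on a cycle. We show that $\rho_\Gamma\to0$. Take disjoint vertex sets $I$ and $J$ of sizes $m^2$ and $m=\lfloor N^{1/4}\rfloor$. For $i\in I$ and $j\in J$, delete from $Z_{ij}$ the terms in which another vertex is sent into $I$. This changes $Z_{ij}$ by $o(1)$ in $L^2$. Let $\E'$ denote expectation conditional on the edges that avoid $I$. The vectors $Z_i=(Z_{ij})_{j\in J}$ are now conditionally i.i.d. Put $\Sigma=\E'Z_iZ_i^{\mathsf T}$, so that for $i\ne i'$
\[
\E\Sigma_{jj'}^2=\E Z_{ij}Z_{ij'}Z_{i'j}Z_{i'j'} .
\]

In a nonzero term on the right, each edge occurs in at least two of the four copies of $\Gamma-e_0$. So there are at most $2(n-2)$ free labels, and the expectation is $O(1)$. If $j\ne j'$, equality would force every label, including $i,i',j,j'$, to lie in exactly two copies. This pair of copies would be constant along the path from $i$ to $j$ in the first copy. But $i$ and $j$ lie in different pairs. Hence $\E\Sigma_{jj'}^2=O(1/N)$ for $j\ne j'$, and $\E\|\Sigma\|^2=O(m)$.

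For $y\in\{1,\dots,N\}^J$ put $h_y(z)=\max_l\sum_{j\in J}b_{ly_j}z_j$. Then $\sum_{I\times J}g_{ij}Z_{ij}\le\max_y\sum_ih_y(Z_i)$. The $L^{32}$ and $L^2$ norms of a multilinear polynomial of bounded degree in the flows are comparable \cite{MOO}, so for every $y$
\[
\E'h_y(Z_i)\le KN^{1/32}\sqrt{m\|\Sigma\|} .
\]
Also $|h_y(z)|\le L\sum_j|z_j|$. Symmetrization and the maximal inequality for $N^m$ Rademacher sums give
\[
\E\max_y\sum_{i\in I}\big(h_y(Z_i)-\E'h_y(Z_i)\big)\le K\sqrt{m\log N}\;m^2 .
\]
Dividing by $|I||J|=m^3$, we get $\rho_\Gamma\le KN^{1/32}m^{-1/4}+K\sqrt{\log N/m}+o(1)=o(1)$. The same argument bounds $-\rho_\Gamma$.

\emph{3. Forests.} We need some tree calculus of the kind used in \cite{BLM,JP}. For a connected rooted multigraph $H$ with $k$ edges, let $z^H_i=N^{-k/2}\sum_\phi\prod_{e\in H}A_{\phi(e)}$, summed over injective labelings with the root at $i$. For a rooted tree $\tau$, let $u^\tau_i$ be the same sum over all labelings. The vector $u^\tau$ is built from the all-ones vector by entrywise products and multiplications by $A/\sqrt N$. It is the sum of $z^H$ over the loopless quotients $H$ of $\tau$.

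A nonzero term of $\E(z_1^H)^2$ is a connected graph with at most $k$ distinct edges, so it has at most $k$ free labels. Equality requires a tree in which each edge occurs exactly twice. Hence $\|z^H_1\|_2=O(N^{-1/2})$, unless $H$ is a tree with simple and double edges whose simple edges form a subtree $H'$ containing the root. In that case write $A_e^2=1+(A_e^2-1)$ on the double edges. The same count gives $\|z^H_1-z_1^{H'}\|_2=O(N^{-1/2})$.

Up to this error, $u^\tau$ is therefore $z^\tau$ plus a combination of $z^{\tau'}$ for smaller trees, with coefficients independent of $P$ and $N$. Conversely, $z^\tau$ is such a combination of the $u^{\tau'}$. For a tree with at least one edge, $\|N^{-1}\sum_iz_i^\tau\|_2=O(N^{-1/2})$. Entrywise powers of $u^\tau$ are again tree vectors. It follows that all moments of $u_1^\tau$ are bounded in $N$, and that
\begin{equation}
|u^\tau|^2/N=m_\tau+O(N^{-1/2})\quad\text{in }L^2,\label{norms}
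\end{equation}
with $m_\tau$ independent of $P$.

Now let $\Gamma$ be a forest and let $e_0$ point to a leaf. Removing that leaf leaves a rooted tree $\tau$ and a forest $\Gamma'$ with $\nu\ge0$ components. Let $R$ be the sum of $A^{\phi(\Gamma')}$ over injective $\phi$, with a factor $N^{-1/2}$ for each vertex of $\Gamma'$. Thus $R=1$ if $\nu=0$, and otherwise $\E R=0$ and $\|R\|_2=O(1)$.

We have $Z_{12}=z_1^\tau R+o(1)$ in $L^2$. Indeed, the disjoint placements of $\tau$ and $\Gamma'$ that use the label $2$ are negligible. In the second moment of the overlapping placements, a nonzero term has at most $n-2-\nu$ distinct edges and at most $\nu-1$ components that avoid the root. So it has at most $n-3$ free labels, against a normalization of $N^{-(n-2)}$.

By invariance, $\E g_{12}z_1^\tau R$ is the expectation of $R\la z^\tau,\delta^p\ra/N$ averaged over optimal $p$. To prove (\ref{goal}), it is thus enough to find for each rooted tree numbers $y=y_N$ such that, for both $A$ and $G$,
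\begin{equation}
\max_{p\ \rm optimal}\big|\la u^\tau,\delta^p\ra/N-y\big|\to0\quad\text{in probability}.\label{profile}
\end{equation}
The moment bounds then give convergence in $L^2$.

\emph{4. Near-optimal assignments for Gaussian flows.} Let $u^0,\dots,u^r=u^\tau$ be the vectors met in the construction of $u^\tau$. Choose $D=N^{o(1)}\ge1$ that bounds all their entries with probability tending to one, under both laws. Let $\tilde u(x)$ be the result of the construction for the matrix $x$ when entries are clipped to $[-D,D]$ after each step. Put $Y(x,p)=\la\tilde u(x),\delta^p\ra/N$. Induction on the steps gives
\begin{equation}
|Y(x,p)-Y(x',p)|\le N^{-1/2+o(1)}\big(1+\|x\|/\sqrt N\big)^r\|x-x'\| .\label{lip}
\end{equation}
Let $p^*$ be optimal for $G$, and set $y=\E Y(G,p^*)$. All moments of $\|G\|/\sqrt N$ are bounded, so (\ref{cell}) gives $\Var Y(G,p^*)\to0$. We claim more:
\begin{equation}
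\max\big\{|Y(G,p)-y|:\ \la G,b^p\ra\ge F(G)-N^{1.45}\big\}\to0\quad\text{in probability}.\label{stable}
\end{equation}

Define $V_{ij}=\sqrt N(\tilde u_i(G)+\tilde u_j(G))/(N-1)$, so that $\la V,b^p\ra=N^{3/2}Y(G,p)$ and $|V|^2\le N^{1+o(1)}$. With $\epsilon=\pm N^{-0.04}$, $\eta=N^{-0.06}$ and an independent copy $\tilde G$, put
\[
G'=\sqrt{1-\eta}\,(G+\epsilon V)+\sqrt\eta\,\tilde G ,
\]
and let $p'$ be optimal for $G'$. Without the term $\epsilon V$ this vector would be standard Gaussian. Conditioning on $G$ shows that the relative entropy of $G'$ with respect to $G$ is at most $\epsilon^2\E|V|^2/2\eta\le N^{0.98+o(1)}$. Both laws are invariant, so conditioning both on $\Omega$ leaves the relative entropy unchanged.

A standard Gaussian law conditioned on a convex set satisfies Talagrand's inequality: the squared $W_2$ distance to it is at most twice the relative entropy \cite{Cordero}. So the two conditioned laws can be coupled at mean square distance $N^{0.98+o(1)}$, and (\ref{lip}) gives $\E Y(G',p')=y+o(1)$. Since $\E\|G-G'\|^2\le N^{0.94+o(1)}$, a second use of (\ref{lip}) gives $\E Y(G,p')=y+o(1)$. By Jensen's inequality,
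\[
\sqrt{1-\eta}\;\E F(G+\epsilon V)\le\E F(G')\le\E F(G)+\sqrt{1-\eta}\;\epsilon N^{3/2}\E Y(G,p').
\]
As $\eta\,\E F=o(N^{1.46})$, the nonnegative variable
\[
\Xi=F(G+\epsilon V)-F(G)-\epsilon N^{3/2}Y(G,p^*)
\]
has mean $o(N^{1.46})$. Every $p$ in (\ref{stable}) satisfies $\epsilon N^{3/2}\big(Y(G,p)-Y(G,p^*)\big)\le\Xi+N^{1.45}$. Using both signs of $\epsilon$ proves (\ref{stable}), and with it (\ref{profile}) for $G$.

\emph{5. Transfer to $P$.} Suppose that, along a subsequence, the left side of (\ref{profile}) for $A$ exceeds some $\alpha>0$ with probability at least $\alpha$. Let $m_j$ be the constant (\ref{norms}) for $u^j$. Consider the deterministic set of tuples $(p,\omega^0,\dots,\omega^r)$ in which $\omega^0$ is the all-ones vector, the $\omega^j\in[-D,D]^N$ obey the same entrywise product relations as the $u^j$, and
\[
\big||\omega^j|^2/N-m_j\big|\le N^{-1/4},\qquad\big|\la\omega^r,\delta^p\ra/N-y\big|\ge\alpha .
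\]
For each $p$ keep an $N^{-2}$-net in the maximum norm. This leaves a subset $\mathcal S$ of size $e^{O(N\log N)}$. To each of its tuples attach the affine function $\la x,b^p\ra-\E F(G)$ and, for each step $u^j=Au^{j'}/\sqrt N$, the affine function $\la\omega^j,x\omega^{j'}\ra-m_jN^{3/2}$. Let $\Phi(x)$ be the maximum over $\mathcal S$ of the minimum of the attached functions.

We use Lindeberg's replacement method as in \cite{Lind}. Replace maxima and minima by their log-sum-exp versions at inverse temperature $\beta=N^{-1/3}$. This changes $F$ and $\Phi$ by at most $N^{4/3+o(1)}$. For $s\le3$, the $s$th derivative of either smoothed function in one entry is at most $\beta^{s-1}N^{o(1)}$. Replacing the $M$ entries one at a time gives $|\E F(A)-\E F(G)|\le N^{4/3+o(1)}$.

Together with (\ref{norms}) and $\Var F(A)=O(N^2)$, this shows that $\Phi(A)\ge-N^{1.35}$ with probability at least $\alpha-o(1)$. Now apply the replacement method to a smooth step function of width $N^{1.4}$, composed with the smoothed $\Phi$. The total error is $N^{2-2/3-1.4+o(1)}=o(1)$. Hence $\Phi(G)\ge-3N^{1.4}$ with probability at least $\alpha-o(1)$.

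On this event take a tuple attaining $\Phi(G)$, and write $u^j=u^j(G)$. Outside an event of vanishing probability, $p$ is among the assignments in (\ref{stable}), and each matrix step satisfies
\[
|\omega^j-u^j|^2=|\omega^j|^2+|u^j|^2-\frac2{\sqrt N}\la\omega^j,Gu^{j'}\ra\le KN^{0.9}+K\sqrt N\,|\omega^{j'}-u^{j'}| .
\]
A product step enlarges the error by a factor of at most $2D$. By induction $|\omega^r-u^r|=o(\sqrt N)$. Thus $|Y(G,p)-y|\ge\alpha-o(1)$, which contradicts (\ref{stable}). This proves (\ref{profile}) and Theorem 2.

\section{Matrices Attaining the Bounds}\label{sharp}

Let the flows be standard Gaussian, and let $B_{ij}=1_{i\le n}+1_{j\le n}$ for $i\ne j$, where $1\le n\le c_0N$ and $c_0$ is small. Up to constant factors, $\sigma_B^2$ is $n/N$, $\theta$ is $\sqrt{n/N}$, and $\Lambda$ is $\log(N/n)$. The optimum selects the $n$ largest row sums of $A$. So $\Delta C$ has the law of $2\sqrt{N-2}\,(S-n\bar Z)$, where $S$ is the sum of the $n$ largest of $N$ independent standard normals $Z_i$, and $\bar Z$ is their mean.

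Choose $z$ with $\mathbb P(Z_1>z)=n/4N$. The function $\E[S\mid Z_1=x]$ is nondecreasing, and by Markov's inequality its slope is at least $3/4$ for $x\ge z$. Therefore
\[
\Var S\ge N\,\Var\E[S\mid Z_1]\ge\tfrac9{16}N\,\Var(Z_1-z)_+\ge\frac{cn}{\log(N/n)} .
\]
Since $S-n\bar Z$ is independent of $\bar Z$, its variance is $\Var S-n^2/N$. Hence $v(B)\ge c/\Lambda$, matching (\ref{var}). For $n=1$ the variable $X\sqrt{\log N}$ converges, together with its variance, to a centered multiple of a Gumbel variable. So the order in (\ref{clt}) is also attained.

The logarithm cannot be improved even when $\theta=0$. Let $B$ have entries $1,-1,1,-1$ around a four-cycle and zeros elsewhere. Then $F/\sqrt M$ is the maximum of at most $N^4$ jointly Gaussian standard variables. Its density is at most $K\sqrt{\log N}$ \cite{CCK}, so $v(B)\ge c/\log N$.

\end{document}
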